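# Exact Moreau–Rockafellar-type formulas for the supremum function, with polynomial subgradients of optimal degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the subdifferential of a supremum $f$ of proper convex functions on $\mathbb R^n$ by first-order objects of the individual functions at the reference point. If the index set is countably compact and the data are upper semicontinuous in the index at every point, the formula involves no closure, no approximate subdifferential, no qualification condition, and no indicator or normal cone of $\operatorname{dom}f$. It uses subgradients that depend polynomially on a large parameter. We prove that degree $q(q+1)/2$ suffices, where $q$ is the codimension of $\operatorname{dom}f$, and that this degree is optimal. We also find the optimal degree for each finite number of functions. Ordinary subgradients suffice under a relative interior condition. A local version contains the finite-dimensional theorem of Correa, Hantoute, and López [*SIAM J. Optim.*, 29 (2019), pp. 1106–1130]. We derive KKT conditions for such families under the Slater condition. For finite families in locally convex spaces, we obtain a formula of the same kind under continuity relative to a closed affine subspace of finite codimension containing $\operatorname{dom}f$.

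**Key words.** supremum function, subdifferential calculus, qualification conditions, facial reduction, semi-infinite optimization

**AMS subject classifications.** 49J52, 52A41, 90C25, 90C34

## 1. Introduction

We look for exact formulas for the subdifferential of

$$f:=\sup_{t\in T}f_t,\tag{1}$$

where the $f_t$ are proper convex functions, not necessarily lower semicontinuous (lsc). Put $D_t:=\operatorname{dom}f_t$, $T_\varepsilon(x):=\{t\in T\mid f_t(x)\ge f(x)-\varepsilon\}$, and $T(x):=T_0(x)$.

The starting point is a theorem of Correa, Hantoute, and López in $\mathbb R^n$ [3, Theorem 3]. Suppose that $T_{\varepsilon_0}(x)$ is compact for some $\varepsilon_0>0$, and that $t\mapsto f_t(z)$ is upper semicontinuous (usc) on this set for each $z\in\operatorname{dom}f$. Then

$$\partial f(x)=\operatorname{co}\Big\{\bigcup_{t\in T(x)}\partial(f_t+\mathrm I_{\operatorname{dom}f})(x)\Big\}.\tag{2}$$

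If, moreover,

$$\operatorname{ri}D_t\cap\operatorname{dom}f\neq\emptyset\quad\text{for all }t\in T(x),\tag{3}$$

then

$$\partial f(x)=\operatorname{co}\Big\{\bigcup_{t\in T(x)}\partial f_t(x)\Big\}+\mathrm N_{\operatorname{dom}f}(x).\tag{4}$$

Both formulas contain $\operatorname{dom}f$, which depends on the whole family, and the subdifferentials of the data appear only under the qualification (3). We remove both restrictions.

Ordinary subgradients cannot do this, since all the sets $\partial f_t(x)$, $t\in T(x)$, may be empty while $\partial f(x)$ is not. We therefore denote by $\partial^{[m]}\varphi(x)$ the set of vector polynomials $u(\omega)=u_0+\omega u_1+\dots+\omega^mu_m$ such that

$$\lim_{\omega\to+\infty}\langle u(\omega),z-x\rangle\le\varphi(z)-\varphi(x)\quad\text{for all }z\in\operatorname{dom}\varphi,\tag{5}$$

and we set $\mathrm N^{[m]}_A:=\partial^{[m]}\mathrm I_A$. For $m=0$ these are the usual subdifferential and normal cone.

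Let $T$ be countably compact, let $t\mapsto f_t(z)$ be usc for every $z\in\mathbb R^n$, and let $q:=n-\dim(\operatorname{dom}f)$. Corollary 7 states that, at every $x\in\operatorname{dom}f$,

$$\partial f(x)=\mathbb R^n\cap\Big(\operatorname{co}\Big\{\bigcup_{t\in T(x)}\partial^{[m]}f_t(x)\Big\}+\sum_{t\in T}\mathrm N^{[m]}_{D_t}(x)\Big)\tag{6}$$

with $m=q(q+1)/2$. Intersecting with $\mathbb R^n$ means that the nonconstant terms cancel. Each subgradient needs at most $n+1$ indices. If any $n+1$ of the sets $\operatorname{ri}D_t$ have a common point, we can take $m=0$:

$$\partial f(x)=\operatorname{co}\Big\{\bigcup_{t\in T(x)}\partial f_t(x)\Big\}+\sum_{t\in T}\mathrm N_{D_t}(x).\tag{7}$$

In [3, Proposition 4], formula (7) is obtained for finite $T$.

The least admissible $m$ measures how far the classical rule (7) is from being true, and we determine its worst-case value. For a family of $p$ functions, (6) holds with

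$$m=\kappa(p,q):=\sum_{k=0}^{p-2}\max\{q-k,0\}.\tag{8}$$

Theorem 8 shows that no smaller degree works in general, even for lsc data. Note that $\kappa(2,q)=q$, and that $\kappa(p,q)=q(q+1)/2$ for all $p\ge q+1$.

These formulas are cases of our main result, Theorem 5, which is local and contains [3, Theorem 3]. Under weaker hypotheses than those of that theorem, and without (3), it gives

$$\partial f(x)=\mathbb R^n\cap\Big(\operatorname{co}\Big\{\bigcup_{t\in T(x)}\partial^{[q]}f_t(x)\Big\}+\mathrm N^{[q]}_{\operatorname{dom}f}(x)\Big),\tag{9}$$

where the degree $q$ is again optimal. To pass from (9) to (6) we need upper semicontinuity at some points outside $\operatorname{dom}f$, which [3] does not assume. Example 2 shows that this cannot be avoided.

As an application, Corollary 9 gives KKT conditions for semi-infinite convex programs under the Slater condition, without the strong conical hull intersection property (strong CHIP) assumed in [3, Corollary 6]. Theorem 10 extends the infinite-dimensional results [3, Theorem 9] and [17].

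Let us compare with other work. The general formulas in [10, 4, 5] involve $\operatorname{dom}f$ or its finite-dimensional sections. This set was eliminated in [6] for compactly indexed lsc families, and by Caro and Hantoute [2] for arbitrary lsc families. Those results hold in locally convex spaces, but they use $\varepsilon$-subdifferentials, closed convex hulls, and an intersection over $\varepsilon>0$. Formula (6) instead writes each subgradient as a finite sum. Li, Ng, and Pong [12] obtained the strong CHIP for infinite systems of closed convex sets under continuity and interiority conditions. Their results are close to (7) for indicator functions.

The nearest exact calculus without qualification is due to Scott [15]. He proves a sum rule for two functions, after restricting both to an affine set that depends on the pair, and reaches that set in at most $n$ steps [15, Corollaries 4.10 and 5.2]. Like him, we use the facial reduction of Borwein and Wolkowicz [1]. Our degree is analogous to Sturm's singularity degree [16]. Generalized subgradients of the type (5) are also known: the limit in (5) is an extended subgradient in the sense of Waggoner [18], and related lexicographic and astral objects appear in [13, 8]. We keep the polynomial rather than its limit because polynomials can always be added. Finally, reduction to $n+1$ indices is a classical use of Helly's theorem; see Levin [11] and [14, section 21]. Our contribution is the exact decomposition (6), with its local version, and the sharp value (8).

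Section 2 fixes the notation. Section 3 proves a sum rule and a reduction principle. Section 4 contains the main theorem, its sharpness, and the KKT conditions. Section 5 treats the max function in locally convex spaces.

## 2. Notation

Throughout, $X$ is a real separated locally convex space with dual $X^*$. In sections 3 and 4, $X=X^*=\mathbb R^n$. We write $\operatorname{co}$, $\operatorname{aff}$, $\operatorname{span}$, and $\operatorname{ri}$ for the convex hull, affine hull, linear hull, and relative interior. The indicator function of $A$ is $\mathrm I_A$, its annihilator is $A^\perp$, and $\operatorname{dom}\varphi:=\{\varphi<+\infty\}$.

The set $T$ is nonempty, and $D_S:=\bigcap_{t\in S}D_t$ for $S\subset T$. A sum of infinitely many cones consists of the finite sums of their elements. We use $\operatorname{co}\emptyset=\emptyset$, $\emptyset+A=\emptyset$, and $\sup\emptyset=-\infty$.

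A topological space is *countably compact* if every sequence has a cluster point or, equivalently, every countable open cover has a finite subcover. A real usc function on a nonempty such space attains its supremum.

Let $\varphi:X\to[-\infty,+\infty]$ be convex and finite at $x$. The elements of $\partial^{[m]}\varphi(x)$, defined by (5) with coefficients in $X^*$, are called *polynomial subgradients*. The limit in (5) exists because a real polynomial is either constant or tends to $\pm\infty$. By convexity, it suffices to check (5) for $z$ near $x$.

The sets $\partial^{[m]}\varphi(x)$ are convex and increase with $m$. They equal $\partial\varphi(x)$ when $x$ is interior to $\operatorname{dom}\varphi$. For $x\in A$, the set $\mathrm N_A^{[m]}(x)$ is a convex cone containing $0$, and its elements vanish identically on the direction of any line through $x$ contained in $A$. Identifying $X^*$ with the constant polynomials, for proper $\varphi,\psi$ finite at $x$ and $\lambda>0$ we have

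$$\begin{gathered}X^*\cap\partial^{[m]}\varphi(x)=\partial\varphi(x),\qquad\partial^{[m]}(\lambda\varphi)(x)=\lambda\partial^{[m]}\varphi(x),\\ \partial^{[m]}\varphi(x)+\partial^{[m]}\psi(x)\subset\partial^{[m]}(\varphi+\psi)(x).\end{gathered}\tag{10}$$

We use two classical results.

**(A)** For proper convex $h_1,\dots,h_p$, the rule $\partial(\sum h_i)=\sum\partial h_i$ holds in $\mathbb R^n$ if $\bigcap\operatorname{ri}(\operatorname{dom}h_i)\ne\emptyset$ [14, Theorem 23.8]. It holds in $X$ if all the functions but one are continuous at a common point of $\bigcap\operatorname{dom}h_i$ [19, Theorem 2.8.7].

**(B)** If $g_1,\dots,g_p$ are real convex functions on a nonempty convex set $E$ and $\max_ig_i\ge0$ on $E$, then $\sum\lambda_ig_i\ge0$ on $E$ for some $\lambda_i\ge0$ with $\sum\lambda_i=1$ [9].

## 3. First results: a sum rule and a reduction principle

We begin with facial reduction for several sets. The point of the next proposition is the bound on the number of steps.

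**Proposition 1.** *Let $A_1,\dots,A_p\subset\mathbb R^n$ be convex sets containing $0$, let $E:=\bigcap A_i$, and let $q:=n-\dim E$. There exist $r\le\kappa(p,q)$ and vectors $v_i^j$, $1\le i\le p$, $0\le j<r$, such that the sets*

$$F_i^0:=A_i,\qquad F_i^{j+1}:=F_i^j\cap\{v_i^j\}^\perp$$

*satisfy*

$$v_i^j\in\mathrm N_{F_i^j}(0),\qquad\sum_iv_i^j=0,\qquad E\subset F_i^r,\qquad\bigcap_i\operatorname{ri}F_i^r\ne\emptyset .$$

*Proof. Step 1: the sets.* Starting from $F_i^0=A_i$, put $N_i^j:=\mathrm N_{F_i^j}(0)$ and

$$W^j:=\Big(\sum_iN_i^j\Big)\cap\Big(-\sum_iN_i^j\Big),\qquad F_i^{j+1}:=F_i^j\cap(N_i^j\cap W^j)^\perp.\tag{11}$$

The sets $F_i^j$ decrease with $j$, so the linear subspaces $W^j$ increase. If $E\subset F_i^j$ for all $i$, then $\sum_iN_i^j\subset\mathrm N_E(0)$. Hence $W^j\subset E^\perp$ and $E\subset F_i^{j+1}$. By induction these inclusions hold for all $j$, and so $\dim W^j\le q$.

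Whenever $F_i^{j+1}\ne F_i^j$, the dimension drops. Thus there is a first $r$ such that $F_i^{r+1}=F_i^r$ for all $i$. We also note that

$$v_i\in N_i^j\text{ for all }i\ \text{ and }\ \sum_iv_i=0\quad\Longrightarrow\quad v_i\in W^j\text{ for all }i.\tag{12}$$

*Step 2: the vectors.* Fix $j<r$. Choose a finite set $B_i\subset N_i^j\cap W^j$ with the same linear hull as $N_i^j\cap W^j$, and let $a_i$ be the sum of its elements. Since $-\sum a_i\in W^j$, we can write $-\sum a_i=\sum b_i$ with $b_i\in N_i^j$.

The vectors $v_i^j:=a_i+b_i$ sum to zero, and $v_i^j\in N_i^j\cap W^j$ by (12). The vector $b_i$ and the elements of $B_i$ are nonpositive on $F_i^j$. So if $v_i^j$ vanishes at $z\in F_i^j$, then every element of $B_i$ vanishes at $z$. Therefore $F_i^{j+1}=F_i^j\cap\{v_i^j\}^\perp$.

*Step 3: the relative interiors meet.* Otherwise $F:=\prod_iF_i^r$ and the diagonal of $(\mathbb R^n)^p$ can be properly separated [14, Theorem 11.3]. Both sets contain $0$ and the diagonal is a subspace. We thus obtain $(v_1,\dots,v_p)$ with $\sum v_i=0$ which is nonpositive, but not identically zero, on $F$. Then $v_i\in N_i^r$ for all $i$, and some $v_i$ is not orthogonal to $F_i^r$. By (12), $F_i^{r+1}\ne F_i^r$ for this $i$, a contradiction.

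*Step 4: the bound on $r$.* The steps $j<r$ at which $W^j$ has a given value form an interval $\{a,\dots,b\}$. Choose $i$ with $F_i^{b+1}\ne F_i^b$. Throughout this interval, (11) obtains $F_i^{j+1}$ from $F_i^j$ by one and the same operation on sets. If this operation left $F_i^j$ unchanged at some step, it would do so at all later steps of the interval. Hence $F_i^{j+1}\ne F_i^j$ for all $a\le j\le b$. Set $i(j):=i$ for these $j$.

In this way $i(j)$ is defined for all $j<r$ and depends only on $W^j$. The vector $v_{i(j)}^j$ is not orthogonal to $F_{i(j)}^j$, whereas the vectors $v_{i(j)}^l$ with $l<j$ are. Consequently,

$$v_{i(j)}^j\notin\operatorname{span}\{v_{i(j)}^l\mid l<j\}.\tag{13}$$

Let $J:=\{i(j)\mid j<r\}$. For $i\in J$, let $j_i$ be the last step with $i(j_i)=i$, and put $U_i:=W^{j_i}$. The $U_i$ are distinct members of a chain of subspaces, so their dimensions are distinct and at most $q$.

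If $|J|<p$, let $I:=J$. If $|J|=p$, let $I:=J\setminus\{i_0\}$, where $i_0$ has the smallest $j_i$. In both cases $|I|\le p-1$, and so

$$\dim\prod_{i\in I}U_i\le\kappa(p,q).$$

For $j<r$, define $w^j\in\prod_{i\in I}U_i$ by $w_i^j:=v_i^j$ if $j\le j_i$, and $w_i^j:=0$ otherwise. It remains to show that $w^0,\dots,w^{r-1}$ are linearly independent.

Suppose that $\sum_{l\le j}\alpha_lw^l=0$ with $\alpha_j\ne0$. Then $\sum_{l\le j}\alpha_lv_i^l=0$ for every $i\in I$ with $j_i\ge j$. If $i(j)\in I$, this contradicts (13). Otherwise $|J|=p$ and $i(j)=i_0$, so $j\le j_i$ for all $i$. The relation then holds for all $i\neq i_0$. Since $\sum_iv_i^l=0$, it also holds for $i_0$, which again contradicts (13). ∎

The value $-\infty$ is allowed in the following sum rule because it may occur in section 5.

**Proposition 2.** *Let $h_1,\dots,h_p:\mathbb R^n\to[-\infty,+\infty]$ be convex and finite on $E:=\bigcap\operatorname{dom}h_i$. Let $h$ equal $\sum h_i$ on $E$ and $+\infty$ elsewhere. If $x\in E$ and $m\ge\kappa(p,n-\dim E)$, then*

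$$\partial h(x)=\mathbb R^n\cap\sum_{i=1}^p\partial^{[m]}h_i(x).$$

*Proof.* The inclusion "$\supset$" follows by adding the inequalities (5) on $E$.

For the converse, assume $x=0$ and apply Proposition 1 to $A_i:=\operatorname{dom}h_i$. Let $g_i$ equal $h_i$ on $F_i^r$ and $+\infty$ elsewhere. A common point of the sets $\operatorname{ri}F_i^r$ lies in $E$, so each $g_i$ is finite there and hence proper [14, Theorem 7.2]. Moreover, $h=\sum g_i$. Given $x^*\in\partial h(0)$, (A) provides $y_i\in\partial g_i(0)$ with $\sum y_i=x^*$. The polynomials

$$u_i(\omega):=y_i+\sum_{j=0}^{r-1}\omega^{r-j}v_i^j$$

have degree at most $m$ and sum to $x^*$.

Let $z\in A_i$. If $z\in F_i^r$, then $\langle u_i(\omega),z\rangle=\langle y_i,z\rangle\le h_i(z)-h_i(0)$. Otherwise $z\in F_i^j\setminus F_i^{j+1}$ for some $j<r$. Then $\langle v_i^l,z\rangle=0$ for $l<j$ and $\langle v_i^j,z\rangle<0$, so $\langle u_i(\omega),z\rangle\to-\infty$. Thus $u_i\in\partial^{[m]}h_i(0)$. ∎

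We next reduce an infinite family to $n+1$ of its members. We need a version with no closedness assumption and with domains that vary with the index, so we give a proof. The lemma is a variant of the known Helly theorems for compact families of open convex sets; see [7].

**Lemma 3.** *Let $P\neq\emptyset$ be countably compact, and let $U_t\subset\mathbb R^d$, $t\in P$, be open convex sets such that $\{t\mid z\in U_t\}$ is open for every $z$. If every finite subfamily has a common point, then so does the whole family.*

*Proof.* Let $A$ be the set of unit vectors $(a,b)\in\mathbb R^d\times\mathbb R$ such that $\langle a,\cdot\rangle+b\ge0$ on some $U_t$. It contains $(0,1)$.

The set $A$ is closed. Indeed, let $(a_k,b_k)\to(a,b)$, with associated indices $t_k$, and let $t$ be a cluster point of $(t_k)$. Each $z\in U_t$ lies in $U_{t_k}$ for infinitely many $k$, so $\langle a,z\rangle+b\ge0$.

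Since each $U_t$ is nonempty and open, the inequality defining $A$ is strict on the associated $U_t$. Evaluating a convex combination of elements of $A$ at a common point of the associated sets shows that $0\notin\operatorname{co}A$. As $\operatorname{co}A$ is compact, there is $(y,\sigma)$ with $\langle a,y\rangle+b\sigma>0$ for all $(a,b)\in A$. In particular $\sigma>0$.

Put $z:=y/\sigma$. If $z\notin U_t$ for some $t$, separation gives $(a,b)\in A$ with $\langle a,z\rangle+b=0$, which is impossible. ∎

Consider convex sets $E_t\subset\mathbb R^n$, $t\in P$, with a common point, and write $E_S:=\bigcap_{t\in S}E_t$. Choose a nonempty finite $S_0\subset P$ minimizing $\dim E_{S_0}$, and put $V:=\operatorname{aff}E_{S_0}$. Then $\operatorname{aff}E_S=V$ for every finite $S\supset S_0$. Hence $V$ is the smallest affine hull of a finite intersection. We call it the *minimal flat* of the family.

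**Proposition 4.** *Let $P\ne\emptyset$ be countably compact. Let $g_t$, $t\in P$, be proper convex functions on $\mathbb R^n$ whose domains $E_t$ have a common point and minimal flat $V$. Assume that $\tau\mapsto g_\tau(z)$ is usc at $t$ whenever $z\in\operatorname{ri}(V\cap E_t)$. If $\sup_{t\in P}g_t\ge0$ on $\mathbb R^n$, then $\max_{t\in S}g_t\ge0$ on $\mathbb R^n$ for some nonempty $S\subset P$ with $|S|\le n+1$.*

*Proof.* Suppose not. By Helly's theorem, every finite family of the convex sets $\{g_t<0\}$ has a common point.

Since $\operatorname{aff}(V\cap E_t)=V$, the set $O_t:=\operatorname{ri}(V\cap E_t)$ is open in $V$, and the restriction of $g_t$ to $O_t$ is continuous. So $U_t:=\{z\in O_t\mid g_t(z)<0\}$ is convex and open in $V$. We check the other hypotheses of Lemma 3 in $V$.

Let $S\supset S_0$ be finite. Take $z$ with $\max_{t\in S}g_t(z)<0$, and take $y\in\operatorname{ri}E_S$. For small $s>0$, all the $g_t$, $t\in S$, are negative at $(1-s)z+sy$. This point belongs to $\operatorname{ri}E_S$, which is open in $V$ and hence contained in $\bigcap_{t\in S}O_t$. Thus $\bigcap_{t\in S}U_t\ne\emptyset$.

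Now let $z\in U_t$. Choose a simplex in $U_t$, of dimension $\dim V$, with $z$ in its relative interior. For $\tau$ near $t$, the function $g_\tau$ is negative at the vertices, and hence on the simplex. So $z\in U_\tau$.

Lemma 3 yields $z\in\bigcap_{t\in P}U_t$. The function $\tau\mapsto g_\tau(z)$ is negative and usc on all of $P$. It attains its supremum, so $\sup_tg_t(z)<0$, a contradiction. ∎

## 4. Exact formulas in finite dimensions

In this section the functions in (1) are proper and convex on $\mathbb R^n$. The main theorem involves an auxiliary convex set $C$, outside which no semicontinuity is required. The choice $C=\operatorname{dom}f$ corresponds to [3], and the choice $C=\mathbb R^n$ leads to (6).

**Theorem 5.** *Let $x\in\operatorname{dom}f$ and $q:=n-\dim(\operatorname{dom}f)$. Let $P\subset T$ carry a countably compact topology, and let $C\supset\operatorname{dom}f$ be convex. Assume that*

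(i) *$T_{\varepsilon_0}(x)\subset P$ for some $\varepsilon_0>0$, and $\sup_{t\in T\setminus P}f_t(z)<+\infty$ for all $z\in C$;*

(ii) *for all $t\in P$ and $z\in\operatorname{ri}(V\cap C\cap D_t)$, the function $P\ni\tau\mapsto f_\tau(z)$ is usc at $t$, where $V$ is the minimal flat of $\{C\cap D_t\}_{t\in P}$.*

*Then, with $m=q(q+1)/2$,*

$$\partial f(x)=\mathbb R^n\cap\Big(\operatorname{co}\Big\{\bigcup_{t\in T(x)}\partial^{[m]}f_t(x)\Big\}+\sum_{t\in P}\mathrm N^{[m]}_{D_t}(x)+\mathrm N_C^{[m]}(x)\Big),\tag{14}$$

*and each subgradient has a representation using at most $n+1$ indices in total. The same conclusions hold with*

(a) *$m=0$, if $\operatorname{ri}C\cap\bigcap_{t\in S}\operatorname{ri}D_t\ne\emptyset$ for every $S\subset T(x)\cup\{t\in P\mid C\not\subset D_t\}$ with $|S|\le n+1$;*

(b) *$m=q$, if $C=\operatorname{dom}f$;*

(c) *$m=\kappa(p,q)$, if $C=\mathbb R^n$ and $|P|=p<\infty$.*

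*Proof.* Let $x^*$ belong to the right-hand side, with convex weights $\lambda_t$, $t\in T(x)$. For $z\in\operatorname{dom}f$, adding the inequalities (5) gives

$$\langle x^*,z-x\rangle\le\sum_t\lambda_t(f_t(z)-f(x))\le f(z)-f(x).$$

This proves "$\supset$" for every $m$.

Conversely, let $x^*\in\partial f(x)$. Put $\ell:=f(x)+\langle x^*,\cdot-x\rangle$ and $g_t:=f_t+\mathrm I_C-\ell$ for $t\in P$. We claim that $\sup_{t\in P}g_t\ge0$.

Suppose that $\sup_{t\in P}g_t(z)=-\delta<0$. Then $z\in C$, so by (i) there is $\beta\in\mathbb R$ with $f_t(z)-\ell(z)\le\beta$ for all $t\notin P$. For $s\in(0,1)$ and $z_s:=(1-s)x+sz$, convexity gives

$$f_t(z_s)-\ell(z_s)\le\begin{cases}-s\delta&\text{if }t\in P,\\-(1-s)\varepsilon_0+s\beta&\text{if }t\notin P.\end{cases}$$

Hence $f(z_s)<\ell(z_s)$ for small $s$, contradicting $x^*\in\partial f(x)$. The claim follows.

By (ii), Proposition 4, and (B), there are $S\subset P$ with $|S|\le n+1$ and convex weights $\lambda_t$, $t\in S$, such that

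$$\sum_{t\in S}\lambda_tf_t\ge\ell\quad\text{on }C\cap D_S.$$

Evaluating at $x$ shows that $S_+:=\{t\in S\mid\lambda_t>0\}\subset T(x)$. Put $S':=\{t\in S\setminus S_+\mid C\not\subset D_t\}$ and

$$h:=\sum_{t\in S_+}\lambda_tf_t+\sum_{t\in S'}\mathrm I_{D_t}+\mathrm I_C.\tag{15}$$

Then $\operatorname{dom}h=C\cap D_S$, $h\ge\ell$, and $h(x)=\ell(x)$. Thus $x^*\in\partial h(x)$.

Since $\operatorname{dom}h\supset\operatorname{dom}f$, its codimension is at most $q$. The function $\kappa$ is nondecreasing in both arguments, and $\kappa(\cdot,q)\le q(q+1)/2$. Proposition 2 applied to (15), together with (10), now gives the required representation of $x^*$.

In case (a), apply (A) to (15) instead. In case (c), the summand $\mathrm I_C$ can be deleted, which leaves at most $p$ summands. In case (b), $h=\sum_{t\in S_+}\lambda_t(f_t+\mathrm I_C)$, and all these summands have domain $C$. By (A),

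$$x^*\in\sum_{t\in S_+}\lambda_t\,\partial(f_t+\mathrm I_C)(x).$$

Proposition 2 for two functions gives $\partial(f_t+\mathrm I_C)(x)\subset\partial^{[q]}f_t(x)+\mathrm N_C^{[q]}(x)$, and the conclusion follows because $\mathrm N_C^{[q]}(x)$ is convex. ∎

The first corollary contains [3, Theorem 3]. It requires no semicontinuity at relative boundary points of $\operatorname{dom}f$, even if $x$ is one of them.

**Corollary 6.** *Let $x\in\operatorname{dom}f$. Assume that $T_{\varepsilon_0}(x)$ is countably compact for some $\varepsilon_0>0$, and that $t\mapsto f_t(z)$ is usc on this set for each $z\in\operatorname{ri}(\operatorname{dom}f)$. Then (2) and (9) hold. Under (3), so does (4).*

*Proof.* Take $P=T_{\varepsilon_0}(x)$ and $C=\operatorname{dom}f$, so that $V\cap C\cap D_t=C$. Since $\mathrm N^{[m]}_{D_t}(x)\subset\mathrm N^{[m]}_C(x)$, Theorem 5(b) gives (9).

Under (3), we have $\operatorname{ri}C\subset\operatorname{ri}D_t$ for $t\in T(x)$ [14, Corollary 6.5.2], so Theorem 5(a) gives (4). The functions $f_t+\mathrm I_C$ always satisfy (3), and (4) for these functions is (2). ∎

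**Corollary 7.** *Let $T$ be countably compact, and let $t\mapsto f_t(z)$ be usc for every $z\in\mathbb R^n$. Then (6) holds at every $x\in\operatorname{dom}f$ with $m=q(q+1)/2$, and with $m=\kappa(p,q)$ if $|T|=p<\infty$.*

*If any $n+1$ or fewer of the sets $\operatorname{ri}D_t$ have a common point, then (7) holds, and the domains have the strong CHIP:*

$$\mathrm N_{\bigcap_tD_t}(x)=\sum_{t\in T}\mathrm N_{D_t}(x).$$

*Proof.* Apply Theorem 5 with $P=T$ and $C=\mathbb R^n$. For the last assertion, note that $\{t\mid z\in D_t\}$ is open for every $z$. Hence the functions $\mathrm I_{D_t}$ satisfy the same hypotheses, and (7) applies to them. ∎

We now show that the degrees in Theorem 5 cannot be lowered.

**Theorem 8.** *Let $1\le q\le n$ and $p\ge2$. There are $p$ proper lsc convex functions on $\mathbb R^n$ whose maximum $f$ is the indicator function of a subspace of codimension $q$, and for which (6) fails at $x=0$ whenever $m<\kappa(p,q)$. For the same functions, (9) fails if $q$ is replaced by a smaller degree.*

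*Proof.* Adding functions identically equal to $-1$ will not affect the example, so we may assume $p\le q+1$. Put $a:=q-p+2\in\{1,\dots,q\}$. Then $\kappa(p,q)=a+(a+1)+\dots+q$.

*Construction.* Set $\sqrt s:=-\infty$ for $s\in[-\infty,0)$, and define

$$\rho_0:=0,\qquad\rho_k(y_1,\dots,y_k):=\sqrt{y_k+\rho_{k-1}(y_1,\dots,y_{k-1})}.$$

Each $\rho_k$ is concave and usc, and $\rho_k(0)=0$. If the first nonzero coordinate of $y\in\mathbb R^k$ is positive, then

$$\rho_k(sy)/s\to+\infty\quad\text{as }s\downarrow0.\tag{16}$$

This is clear if that coordinate is $y_k$. Otherwise, by induction, the expression under the root is at least $s$ for small $s$.

Consider the closed convex sets

$$A_{a-1}:=\{z\mid z_1=\dots=z_a=0\},\qquad A_k:=\{z\mid |z_{k+1}|\le\rho_k(z_k,\dots,z_1)\}\quad(a\le k<q),$$

and the $p$ functions

$$f_k:=\mathrm I_{A_k}-1\quad(a-1\le k<q),\qquad f_q(z):=-\rho_q(z_q,\dots,z_1).$$

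The sets $A_k$ intersect in $E:=\{z\mid z_1=\dots=z_q=0\}$, on which $f_q=0$. Thus $f=\mathrm I_E$, $T(0)=\{q\}$, and $0\in\partial f(0)$.

Suppose that (6) holds at $0$. By (10), $\mathrm N^{[m]}_{D_q}(0)$ is absorbed by $\partial^{[m]}f_q(0)$. So there are polynomials

$$u_k\in\mathrm N^{[m]}_{A_k}(0)\ \ (k<q),\qquad u_q\in\partial^{[m]}f_q(0),\qquad\sum_{k=a-1}^qu_k=0.\tag{17}$$

Write $u_{k,i}$ for the $i$th coordinate of $u_k$ and $e_i$ for the unit vectors, and set $\deg0:=-\infty$. If $k<q$ and $l>k+1$, then $\mathbb Re_l\subset A_k$, so $u_{k,l}=0$.

*Degrees within one polynomial.* Let $a\le k\le q$, and let $d\in\mathbb R^n$ be such that the first nonzero entry of $(d_k,\dots,d_1)$ is positive. Then

$$\langle u_k(\omega),d\rangle\le0\quad\text{for all large }\omega.\tag{18}$$

For $k<q$, this holds because (16) gives $sd\in A_k$ for small $s>0$. For $k=q$, (16) and (5) even give $\langle u_q(\omega),d\rangle\to-\infty$. In particular, $\deg u_{q,1}\ge1$.

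Apply (18) to $d=e_i+\beta e_l$ with arbitrary $\beta\in\mathbb R$, where either $l<i\le k$, or $i=1$ and $l=k+1\le q$. We obtain

$$\deg u_{k,i}\ge\deg u_{k,l}+1,$$

since otherwise some $\beta$ would make the leading coefficient of $u_{k,i}+\beta u_{k,l}$ positive. Chaining these inequalities yields

$$\deg u_{q,q}\ge q,\qquad\deg u_{k,k}\ge\deg u_{k,k+1}+k\quad(a\le k<q).\tag{19}$$

*Degrees of consecutive polynomials.* For $a\le k<q$, coordinate $k+1$ of the equation in (17) reads

$$u_{k,k+1}=-\sum_{j=k+1}^qu_{j,k+1}.$$

By (18) with $d=e_{k+1}$, every polynomial in the sum is nonpositive for large $\omega$. Their leading terms cannot cancel, so $\deg u_{k,k+1}\ge\deg u_{k+1,k+1}$. Together with (19), this gives

$$m\ge\deg u_{a,a}\ge a+(a+1)+\dots+q=\kappa(p,q).$$

Finally, the first inequality in (19) used only that $u_q\in\partial^{[m]}f_q(0)$. This set is therefore empty for $m<q$, which proves the assertion about (9). ∎

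*Example 1.* For $n=q=2$ and $p=3$, the construction gives

$$A_0=\{z_1=0\},\qquad A_1=\{z_2^2\le z_1\},\qquad f_2(z)=-\sqrt{z_1+\sqrt{z_2}}.$$

A representation of $0\in\partial f(0)$ of the least possible degree, namely three, is

$$u_0=(\omega^3+\omega,\,0),\qquad u_1=(-\omega^3,\,\omega^2),\qquad u_2=(-\omega,\,-\omega^2).$$

*Example 2.* The hypotheses of [3, Theorem 3] alone do not imply (6) for any $m$. In $\mathbb R^2$, take $T=[0,1]\cup\{2\}$ and $f_t=\mathrm I_{D_t}$, where

$$D_t=\{z\mid z_2+tz_1+t^2\ge0\}\quad(0\le t\le1),\qquad D_2=\mathbb R\times\{0\}.$$

Then $\operatorname{dom}f=\mathbb R_+\times\{0\}$, all the $f_t$ vanish on this set, and $-e_1\in\partial f(0)$. However, $0$ is interior to $D_t$ for $0<t\le1$, while $D_0$ and $D_2$ contain $\mathbb Re_1$. So every element of the right-hand side of (6) at $0$ has first coordinate zero.

Here $\tau\mapsto f_\tau(z)$ is usc at $t$ for all $z\in\operatorname{ri}D_t$. Thus $V$ cannot be omitted from condition (ii) of Theorem 5.

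*Remark 1.* Corollary 7 fails on every space $T$ that is not countably compact. Take an increasing open cover $(G_k)_{k\ge1}$ with $G_k\ne T$ for all $k$, and let $k(t):=\min\{k\mid t\in G_k\}$. The functions $f_t(z):=\max\{0,z-1/k(t)\}$ on $\mathbb R$ are usc in $t$, and each vanishes near $0$. Yet $\partial f(0)=[0,1]$.

The number $n+1$ in Theorem 5 is also optimal. Take $x=0$ and $n+1$ linear functions whose gradients are the vertices of a simplex with $0$ in its interior.

We now turn to the semi-infinite program

$$(\mathcal P)\qquad\inf\{f_0(z)\mid z\in C,\ f_t(z)\le0\text{ for all }t\in T\},$$

where $0\notin T$, the set $C\subset\mathbb R^n$ is convex, and all the functions are proper and convex. Put $D_0:=\operatorname{dom}f_0$, and let $q$ now be the codimension of $C\cap D_0\cap D_T$.

**Corollary 9.** *Let $T$ be countably compact, and let $t\mapsto f_t(z)$ be usc on $T$ for each $z\in C\cap D_0$. Assume that some $x_0\in C\cap D_0$ satisfies $f_t(x_0)<0$ for all $t\in T$, and let $m=q(q+1)/2$.*

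*A feasible point $\bar x\in D_0$ is optimal if and only if there are sets $\widehat S\subset S\subset T$, with $|S|\le n$ and $f_t(\bar x)=0$ for $t\in\widehat S$, and numbers $\lambda_t>0$ such that*

$$0\in\partial^{[m]}f_0(\bar x)+\sum_{t\in\widehat S}\lambda_t\partial^{[m]}f_t(\bar x)+\sum_{t\in S\setminus\widehat S}\mathrm N^{[m]}_{D_t}(\bar x)+\mathrm N_C^{[m]}(\bar x),\tag{20}$$

*where empty sums equal $\{0\}$. One can take $m=0$ if $\operatorname{ri}C\cap\operatorname{ri}D_0\cap\bigcap_{t\in S}\operatorname{ri}D_t\ne\emptyset$ whenever $S\subset T$ and $|S|\le n$.*

*Proof.* If (20) holds and $z\in D_0$ is feasible, then (5) gives

$$0\le f_0(z)-f_0(\bar x)+\sum_{t\in\widehat S}\lambda_tf_t(z)\le f_0(z)-f_0(\bar x).$$

Conversely, let $\bar x$ be optimal. Adjoin $0$ to $T$ as an isolated point, and put $g_0:=f_0-f_0(\bar x)+\mathrm I_C$ and $g_t:=f_t+\mathrm I_{C\cap D_0}$ for $t\in T$. The supremum of these functions is nonnegative. Proposition 4 and (B) give $S'\subset T\cup\{0\}$ with $|S'|\le n+1$, and convex weights $\mu_t$, such that

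$$\sum_{t\in S'}\mu_tg_t\ge0\quad\text{on }C\cap D_0\cap D_S,\qquad S:=S'\setminus\{0\}.$$

Evaluating at $x_0$ shows that $0\in S'$ and $\mu_0>0$, so $|S|\le n$. Evaluating at $\bar x$ gives $\mu_tf_t(\bar x)=0$ for $t\in S$. With $\lambda_t:=\mu_t/\mu_0$ and $\widehat S:=\{t\in S\mid\lambda_t>0\}$, we obtain

$$0\in\partial\Big(f_0+\sum_{t\in\widehat S}\lambda_tf_t+\sum_{t\in S\setminus\widehat S}\mathrm I_{D_t}+\mathrm I_C\Big)(\bar x).$$

Now apply Proposition 2, or (A) for the last assertion. ∎

In [3, Corollary 6], upper semicontinuity is required only on $C\cap D_0\cap D_T$, but the strong CHIP of $C$ and the domains is assumed. Corollary 9 requires semicontinuity on $C\cap D_0$ and needs no strong CHIP.

## 5. The max function in infinite dimensions

Let $f=\max_{k\in T}f_k$, where $T=\{1,\dots,p\}$ and the $f_k$ are proper and convex on $X$. The degree (8) depends on a codimension and not on the dimension of the space. This allows us to replace the continuity assumption of [3, Theorem 9] by relative continuity.

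**Theorem 10.** *Let $x\in\operatorname{dom}f\subset C\cap M$, where $C$ is convex and $M$ is a closed affine subspace of finite codimension $q$. Fix $k_0\in T$ and put*

$$K:=\{k_0\}\cup T(x)\cup\{k\in T\mid C\not\subset D_k\}.$$

*Assume that, for each $k\in K\setminus\{k_0\}$, the restriction of $f_k$ to $M$ is continuous at some point of $\operatorname{dom}f$. Set $g_{k_0}:=f_{k_0}+\mathrm I_C$ and $g_k:=f_k$ for $k\ne k_0$. Then, with $m=\kappa(p,q)$,*

$$\partial f(x)=X^*\cap\Big(\operatorname{co}\Big\{\bigcup_{k\in T(x)}\partial^{[m]}g_k(x)\Big\}+\sum_{k\in T}\mathrm N^{[m]}_{\operatorname{dom}g_k}(x)\Big).$$

*Proof.* The inclusion "$\supset$" is checked as in Theorem 5. For the converse, assume $x=0$, so that $M$ is a linear subspace, and take $x^*\in\partial f(0)$.

By (B), there are convex weights with $\sum_k\lambda_kf_k\ge f(0)+x^*$ on $\operatorname{dom}f$. Evaluating at $0$ shows that they vanish outside $T(0)$. For $k\in K$, let $h_k:=\lambda_kg_k$ if $\lambda_k>0$, and $h_k:=\mathrm I_{\operatorname{dom}g_k}$ otherwise. Then

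$$\bigcap_{k\in K}\operatorname{dom}h_k=\operatorname{dom}f,\qquad x^*\in\partial\Big(\sum_{k\in K}h_k\Big)(0).$$

If $K=\{k_0\}$, we are done. Otherwise, for $k\in K\setminus\{k_0\}$, the convex function $h_k|_M$ is continuous at some $x_k\in\operatorname{dom}f$. It is therefore continuous on the interior of $M\cap D_k$ relative to $M$. The mean $\hat x$ of the points $x_k$ lies in $\operatorname{dom}f$ and in all these interiors.

We can thus apply (A) in $M$ to $x^*|_M$. Extend the resulting subgradients with $k\ne k_0$ to $X$ by the Hahn–Banach theorem, and define the remaining one by subtraction from $x^*$. This gives $y_k^*\in X^*$, $k\in K$, such that

$$\sum_{k\in K}y_k^*=x^*,\qquad\langle y_k^*,z\rangle\le h_k(z)-h_k(0)\quad\text{for all }z\in M.$$

If $q=0$, the proof is complete. Otherwise, let $\pi:X\to\mathbb R^q$ be a continuous linear surjection with kernel $M$, and define

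$$\varphi_k(\xi):=\inf\{h_k(z)-h_k(0)-\langle y_k^*,z\rangle\mid\pi z=\xi\}.$$

These functions are convex, with values in $[-\infty,+\infty]$. They satisfy $\varphi_k(0)=0$ and $\operatorname{dom}\varphi_k=\pi(\operatorname{dom}h_k)$.

We claim that $\bigcap_{k\in K}\operatorname{dom}\varphi_k=\{0\}$. Suppose that $\xi=\pi z_k$ with $z_k\in\operatorname{dom}h_k$ for all $k\in K$. For $s\in(0,1)$,

$$z(s):=(1-s)\hat x+sz_{k_0}=(1-s)\Big(\hat x+\frac{s}{1-s}(z_{k_0}-z_k)\Big)+sz_k.$$

Since $z_{k_0}-z_k\in M$, the choice of $\hat x$ shows that $z(s)\in\operatorname{dom}h_k$ for all $k\in K$ when $s$ is small. Then $z(s)\in\operatorname{dom}f\subset M$, so $s\xi=\pi z(s)=0$. This proves the claim.

Proposition 2, applied in $\mathbb R^q$ with $E=\{0\}$, gives $w_k\in\partial^{[m]}\varphi_k(0)$ with $\sum_{k\in K}w_k=0$. Let $\pi^*$ be the adjoint of $\pi$, and put $u_k(\omega):=y_k^*+\pi^*w_k(\omega)$. These polynomials sum to $x^*$. For $z\in\operatorname{dom}h_k$,

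$$\lim_{\omega\to+\infty}\langle u_k(\omega),z\rangle\le\langle y_k^*,z\rangle+\varphi_k(\pi z)\le h_k(z)-h_k(0).$$

Hence $u_k\in\partial^{[m]}h_k(0)$, and (10) completes the proof. ∎

*Remark 2.* For $M=X$ we have $m=0$. The choice $C=\operatorname{dom}f$, with $k_0\in T(x)$, then gives [3, Theorem 9]. The choice $C=X$ gives Volle's formula [17]. For $X=C=\mathbb R^n$ and $M=\operatorname{aff}(\operatorname{dom}f)$, the continuity assumption holds at every point of $\operatorname{ri}(\operatorname{dom}f)$. By Theorem 8, the degree in Theorem 10 therefore cannot be lowered in general.
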